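# The high-confidence complexity of minimizing a Wiener process from noisy evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the problem of minimizing a Wiener process $f$ on $[0,1]$ to accuracy $\varepsilon$, with probability at least $1-\delta$, from adaptively chosen evaluations with independent Gaussian noise of fixed variance $\sigma^2$. We determine its complexity, including the constant, as $\delta\to0$, uniformly in $0<\varepsilon\le1$. With $L=\ln(1/\delta)$, the number of evaluations that is necessary and sufficient is asymptotic in probability to $\sigma^2L^2\int_0^1(f-\min f+\varepsilon)^{-4}$. If also $\varepsilon\to0$, the least expected number is asymptotic to $\frac23\sigma^2L^2/\varepsilon^2$. If $\varepsilon^2L\to0$, the least fixed budget is asymptotic to $\frac{8}{27\pi^2}\sigma^2L^3/\varepsilon^2$. If $\varepsilon^2L$ is bounded away from zero, adaption reduces the fixed budget by at most a constant factor. For fixed $\varepsilon$, Kushner's algorithm of 1964, with a Bayesian stopping rule, brackets the minimum value using an asymptotically optimal number of evaluations.

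**Keywords** Global optimization · Wiener process · Noisy information · Adaptive algorithms · Probability of improvement

## 1 Introduction

Global optimization based on probability models began with Kushner [14,15]. He took the objective function to be a Wiener process observed with Gaussian noise, and proposed to evaluate it next at the point most likely to improve on the current best estimate by a margin $\varepsilon$. His model raises two basic questions: how many evaluations does the best algorithm need, and is his algorithm as good as the best?

For nonadaptive algorithms the order of the error is known. Equispaced points give an error of order $n^{-1/4}$ after $n$ evaluations [7], and Calvin [4] proved a lower bound of that order, for the minimum of the conditional mean, whatever points are chosen in advance. For adaptive algorithms, Wang, Tan and Scarlett [22] showed that the optimal expected error is $n^{-1/2}$ up to logarithmic factors.

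In this paper we answer both questions in the limit of small failure probability $\delta$. Write $f^*$ for the minimum of $f$, and put

$$L=\ln\frac1\delta,\qquad H_\varepsilon=\int_0^1\frac{dt}{(f(t)-f^*+\varepsilon)^4}.$$

We show that, with probability tending to one, every algorithm with accuracy $\varepsilon$ needs $(1-o(1))\sigma^2L^2H_\varepsilon$ evaluations, and that $(1+o(1))\sigma^2L^2H_\varepsilon$ suffice. The result is uniform in $0<\varepsilon\le1$, so no relation between $\varepsilon$ and $\delta$ is required. In particular, for each sufficiently small fixed $\delta$ the complexity has exact order $\varepsilon^{-2}$, with no logarithmic factor.

If the number of evaluations is fixed in advance, the complexity has order $\sigma^2\min(L^3/\varepsilon^2,\,L^2/\varepsilon^4)$, and we find the constant in both regimes. In the second regime the attainable accuracy is of order $\sqrt{\sigma L}\,n^{-1/4}$. Thus the $n^{-1/4}$ barrier of [4] applies to adaptive algorithms as well, once the required confidence is high enough. Finally, for fixed $\varepsilon$ we prove that Kushner's sampling rule attains the bound $\sigma^2L^2H_\varepsilon$.

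Section 2 defines the problem and discusses related work. Section 3 gives the facts we need about the conditional distribution. The complexity bounds are proved in Sect. 4, and Kushner's algorithm is treated in Sect. 5.

## 2 Problem description

Let $f$ be a standard Wiener process on $[0,1]$, with minimum $f^*$ and almost surely unique minimizer $t^*$. Fix $\sigma>0$. An algorithm observes $y_i=f(t_i)+\sigma\xi_i$, where the $\xi_i$ are standard normal, independent of each other and of $f$. Each $t_i$ is a measurable function of $y_1,\dots,y_{i-1}$, and points may be repeated. The algorithm stops at an almost surely finite stopping time $N$.

We treat two problems.

- In the *point problem* the algorithm returns $\hat t\in[0,1]$, and it succeeds if $f(\hat t)\le f^*+\varepsilon$.
- In the *value problem* it returns a number $U$, and it succeeds if $U-\varepsilon\le f^*\le U$.

An *$(\varepsilon,\delta)$-algorithm* succeeds with probability at least $1-\delta$, the probability being over both $f$ and the noise. Let $n^{\rm seq}(\varepsilon,\delta)$ be the infimum of $EN$ over such algorithms. Let $n^{\rm fix}(\varepsilon,\delta)$ be the least $n$ for which there is one with $N\le n$, and let $n^{\rm non}(\varepsilon,\delta)$ be the least such $n$ when the points are fixed in advance. Our bounds are the same for the two problems.

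With exact evaluations, the optimal nonadaptive error has order $n^{-1/2}$ [18], while adaptive algorithms converge faster than any power of $n$ [5,12]. With noise, the closest result to ours is that of [22], which places the optimal value of $E(f(\hat t)-f^*)$ between constant multiples of $\sigma/\sqrt{n\ln n}$ and $\sigma\ln n/\sqrt n$. Stopping rules with $(\varepsilon,\delta)$ guarantees under Gaussian priors are studied in [21,23]; those papers do not determine the least possible number of evaluations.

For finitely many alternatives there is a sharp asymptotic theory, due to Chernoff [8], Garivier and Kaufmann [11] and, for posterior probabilities, Russo [19]. The form of our Theorems 1 and 3 is modeled on that theory. There the cost is proportional to $L$, as it is in the worst-case lower bounds of [3]. Here it grows faster, because at confidence $1-\delta$ an algorithm must exclude dips of $f$ of depth $\varepsilon$ and width of order $\varepsilon^2/L$. Repeating an algorithm does not amplify its confidence, since the runs share the same $f$.

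The question of how Kushner's rule distributes its points goes back to [14,15]. For exact evaluations, integrals like $H_\varepsilon$, with exponent $2$ in place of $4$, are familiar from the analysis of this rule and its relatives by Calvin and Žilinskas; see [6].

## 3 The conditional distribution

In this section $f$ is a Wiener process on $[0,\infty)$ and the noise has variance $1/p$. The *cost* of a set of evaluations is $p$ times their number.

Let $\mathcal F$ be generated by the observations up to a stopping time. Since the points are functions of earlier observations, the conditional law of $f$ given $\mathcal F$ is the Gaussian law that would result if the same points had been fixed in advance. Denote its mean, variance and correlation functions by $m$, $v$ and $\rho$, and put $Z=f-m$. Further evaluations can only decrease $v$.

For fixed points, $f=m+Z$ with independent summands. Anderson's inequality [1] and the reflection principle therefore give

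$$P\Big(\sup_{s\le t\le s+h}|Z(t)-Z(s)|>x\,\Big|\,\mathcal F\Big)\le2e^{-x^2/(2h)}.\tag{1}$$

Consequently,

$$P\Big(\sup_{s\le t\le s+h}|Z(t)|>x\,\Big|\,\mathcal F\Big)\le4e^{-x^2/(8h)}\qquad\text{if }v(s)\le h.\tag{2}$$

We use the two-filter formula for the variance [10]. Let $a(t)$ be the reciprocal of the variance of $f(t)$ given the observations at points $t_i\le t$. Let $b(t)$ be the precision of the likelihood of the remaining observations, as a function of $f(t)$. By the Markov property,

$$1/v=a+b,\qquad a'=-a^2,\qquad b'=b^2,\tag{3}$$

where the differential equations hold between evaluation points. Each evaluation produces a jump $+p$ in $a$ and a jump $-p$ in $b$. Also $a(t)=1/t$ before the first positive point, and $b=0$ from the last point on. Evaluations at $0$ have no effect.

Part (b) of the next lemma plays the role of the variance bound in [4, Lemma 2], which was derived from [16]. Part (c) shows that its constant $4$ is sharp.

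**Lemma 1** *Suppose there are $n$ evaluations, of which $n(I)$ lie in the closed interval $I$.*

*(a) For $0<s<t$, $\rho(s,t)=\exp\big(-\frac12\int_s^t du/v(u)\big)$.*

*(b) For every $K>0$,*

$$\int_I\min(K,1/v)^2\,dt\le4p\,n(I)+8K,\qquad \int_0^\infty\Big(\frac1{v(t)}-\frac1t\Big)^2dt\le4pn.\tag{4}$$

*(c) If $\lambda\ge p$, there is a set of evaluations in $I$, of cost at most $\lambda(\lambda+p)|I|+6\lambda$, after which $v\le1/(2\lambda)$ on $I$.*

We refer to (c) as *covering $I$ at level $\lambda$*.

*Proof* (a) Suppose that $(s,t)$ contains no evaluation point. Under the conditional law, the regression coefficient of $f(t)$ on $f(s)$ is $(1+(t-s)b(t-))^{-1}=\exp(-\int_s^tb)$. Similarly, that of $f(s)$ on $f(t)$ is $\exp(-\int_s^ta)$. The conditional process is Markov, so these coefficients multiply over adjacent intervals, and the formulas hold for all $s<t$. Their product is $\rho(s,t)^2$.

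(b) Let $I=[s_0,s_1]$. We may assume $|I|>1/K$. The function $\alpha(t)=a(t)-p\,n((s_0,t])$ is continuous and satisfies $\alpha'=-a^2\le-(\alpha_+)^2$. Hence $\alpha(t)\le1/(t-s_0)$, and

$$\int_{s_0+1/K}^{s_1}a^2=\alpha(s_0+1/K)-\alpha(s_1)\le K+p\,n(I).$$

Thus $\int_I\min(K,a)^2\le p\,n(I)+2K$. The same bound holds for $b$, by reversing time. The first inequality follows from $\min(K,a+b)^2\le2\min(K,a)^2+2\min(K,b)^2$.

For the second, $\tilde a=a-1/t$ is nonnegative, vanishes near $0$, and satisfies $\tilde a'\le-\tilde a^2$ between jumps. Hence $\int\tilde a^2\le pn$. Likewise $\int b^2\le pn$, and $(\tilde a+b)^2\le2\tilde a^2+2b^2$.

(c) Make $\lceil\lambda/p\rceil+1$ evaluations at each end of $I$. Divide $I$ into $\lceil|I|/d\rceil$ equal parts, where $d=1/\lambda-1/(\lambda+p)$, and evaluate once at each interior division point. If $a\ge\lambda+p$ at the start of a part, then $a\ge\lambda$ throughout it, and the next evaluation restores $a\ge\lambda+p$. So $a\ge\lambda$ inside $I$, and likewise $b\ge\lambda$. The cost is at most $p|I|/d+2(\lambda+2p)$. □

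## 4 Complexity bounds

This section states and proves the bounds for general algorithms. Four technical lemmas are deferred to its end.

Let $S=S_1+S_2$, where $S_1,S_2$ are independent copies of the time at which a three-dimensional Bessel process started at $0$ first reaches $1$. Thus $Ee^{-\theta S}=(\sqrt{2\theta}/\sinh\sqrt{2\theta})^2$ and $ES=2/3$.

**Theorem 1** *Fix $\sigma>0$. For either problem, the following hold as $\delta\to0$, uniformly in $0<\varepsilon\le1$.*

*(a) For each $\gamma>0$, $P\big(N\ge(1-\gamma)\sigma^2L^2H_\varepsilon\big)\to1$, uniformly over all $(\varepsilon,\delta)$-algorithms.*

*(b) There are $(\varepsilon,\delta)$-algorithms for which $N/(\sigma^2L^2H_\varepsilon)\to1$ in probability.*

*(c) $n^{\rm seq}(\varepsilon,\delta)\sim\sigma^2L^2\,EH_\varepsilon$.*

*If also $\varepsilon\to0$, at any rate, then $\varepsilon^2N/(\sigma^2L^2)$ converges in distribution to $S$ for the algorithms in (b), and*

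$$n^{\rm seq}(\varepsilon,\delta)\sim\frac23\,\frac{\sigma^2}{\varepsilon^2}\,\ln^2\frac1\delta.$$

**Theorem 2** *Fix $\sigma>0$. For either problem, as $\delta\to0$, uniformly in $0<\varepsilon\le1$,*

$$n^{\rm fix}(\varepsilon,\delta)\sim\sigma^2\sup_{h>0}h\,\big(L+\ln P(H_\varepsilon\ge h)\big)_+^2\asymp\sigma^2\min\Big(\frac{L^3}{\varepsilon^2},\frac{L^2}{\varepsilon^4}\Big).$$

*In particular,*

$$n^{\rm fix}(\varepsilon,\delta)\sim\begin{cases}\dfrac{8}{27\pi^2}\,\dfrac{\sigma^2}{\varepsilon^2}\,\ln^3\dfrac1\delta&\text{if }\varepsilon^2L\to0,\\[2ex]\dfrac{\sigma^2}{\varepsilon^4}\,\ln^2\dfrac1\delta&\text{if }\varepsilon^2L\to\infty.\end{cases}$$

*Moreover, $n^{\rm non}(\varepsilon,\delta)\ge(1-o(1))\sigma^2L^2/\varepsilon^4$. The ratio $n^{\rm non}/n^{\rm fix}$ tends to infinity if $\varepsilon^2L\to0$, and stays bounded if $\varepsilon^2L$ is bounded away from zero.*

The idea of the proof is this. To exclude that $f(t)$ lies $\varepsilon$ below the reported value, the conditional variance at $t$ must be reduced to about $(f(t)-f^*+\varepsilon)^2/(2L)$. By Lemma 1 this takes $\sigma^2L^2(f(t)-f^*+\varepsilon)^{-4}$ evaluations per unit length. With a fixed budget, the dominant failures occur on rare paths that stay near their minimum for a long time. The main difficulty is that $m$ is not uniformly close to $f$ with probability $1-\delta$. We show instead that, in the region that matters, the set where they differ is very short.

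*Scaling.* For the rest of the section, replace $f(t)$ by $f(\varepsilon^2t)/\varepsilon$. Then $f$ is a Wiener process on $[0,T]$ with $T=\varepsilon^{-2}\ge1$, the required accuracy is $1$, and $p=1/(\sigma^2T)$. Put

$$g=f-f^*+1,\qquad H=\int_0^Tg^{-4}\,dt=\varepsilon^2H_\varepsilon.$$

An algorithm has cost $Q=pN$, so $N/(\sigma^2L^2H_\varepsilon)=Q/(L^2H)$.

Positive constants $c,C$ depend only on $\sigma$, and $L$ is assumed large in terms of $\sigma$. An event is *negligible* if its probability is $o(\delta)$, uniformly in $T$ and in the algorithm. We set

$$G=L^{1/100},\qquad\eta=1/G,\qquad w=L^{-3/4},\qquad\tau=\min(T,L).$$

These choices are not optimized, and the algorithm built from them is not meant for practical use.

Let $M(r)$ be the least number of intervals of length $r^2$ that cover $\{f\le f^*+6r\}$. Put $r_j=2^jG$ and $M=\sup_{j\ge0}M(r_j)/(1+j)$. Clearly $1\le M\le2T$ and $H\le T$. By Lemmas 2 and 3, $M$ and $H$ have exponential tails, uniformly in $T$ and $L$. Hence

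$$EM\le C,\qquad P(M+H>C\tau)\le e^{-2L}.\tag{5}$$

Splitting according to $r_j<f-f^*\le2r_j$ gives

$$\int_{\{f>f^*+G\}}g^{-4}\,dt\le\sum_{j\ge0}\frac{M(r_j)}{r_j^2}\le\frac{CM}{G^2}.\tag{6}$$

*The preliminary search.* Both bounds use a search constructed in Lemma 4. It produces a nonempty set $A$ on which $v\le G^2/L$. The set is a union of nonoverlapping closed intervals, called *blocks*, with lengths in $[w/2,w]$. Outside an event of probability $Ce^{-2L}$:

- **(A1)** $\{f\le f^*+G\}\subset A$, and every block meets $\{f\le f^*+5G\}$.
- **(A2)** $|A|\le6MG^2$, and there are at most $L^2$ blocks.
- **(A3)** The search costs at most $CML^2/G^2$.

Divide each block into $\lceil L^2\rceil$ equal pieces, and call their left endpoints *nodes*. If there are at most $L^2$ blocks, there are at most $2L^4$ nodes. In that case (1) shows that at any later stopping time, with conditional probability at least $1-e^{-2L}$,

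$$|Z(t)-Z(s)|\le\eta/2\quad\text{whenever $t$ lies in the piece with node $s$.}\tag{7}$$

**Proposition 1** *Let $Q(I)$ be the cost of the evaluations that an $(\varepsilon,\delta)$-algorithm for either problem makes in $I$. If $0<\Lambda\le L$, then with probability at least $1-C\sqrt L\,e^{\Lambda-L}$,*

$$(1+C\eta)\,Q(I)\ge\Lambda^2\int_Ig^{-4}\,dt-C\eta L^2M\quad\text{for all closed intervals }I\subset[0,T].\tag{8}$$

*Proof* Run the preliminary search, and then the given algorithm, which ignores the search data. For the point problem, finish with $\lceil4LG^2/p\rceil$ evaluations at $\hat t$, and let $U$ be their average plus $\eta$. The average is within $\eta$ of $f(\hat t)$ with probability at least $1-2e^{-2L}$. So for either problem,

$$P(U-1-2\eta\le f^*\le U)\ge1-2\delta.$$

Outside a negligible event, the evaluations we have added cost at most $C\eta L^2M$.

Let $\mathcal F,m,v$ refer to all the data. Let $z=\sqrt{2\Lambda}$, and let $\bar\Phi$ be the standard normal tail function. By Markov's inequality, outside an event of probability $2\delta/\bar\Phi(z)\le C\sqrt L\,e^{\Lambda-L}$ we have

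$$P(f^*<U-1-2\eta\mid\mathcal F)\le\bar\Phi(z).$$

Since $f^*\le f(t)$, and $f(t)$ is conditionally normal, this implies

$$m(t)-U+1+2\eta\ge z\sqrt{v(t)}\qquad\text{for all }t.$$

Suppose also that $f^*\le U$. Wherever $|Z|\le\eta$, we then have $g\ge z\sqrt v-3\eta$. Since $g\ge1$, it follows that $(1+3\eta)g\ge\max(1,z\sqrt v)$, that is,

$$4\Lambda^2g^{-4}\le(1+3\eta)^4\min(2\Lambda,1/v)^2.$$

Integrate over $I\cap\{|Z|\le\eta\}$ and apply (4). It remains to bound the integral of $g^{-4}$ over $\{|Z|>\eta\}$. Outside a negligible event, the part in $A$ is at most $wL^{1/3}\le\eta$, by Lemma 5. The part outside $A$ is at most $CM/G^2$, by (A1) and (6). This gives (8). □

**Proposition 2** *Let $\Lambda:[0,\infty)\to[0,L]$ be measurable. There are an algorithm with output $(\hat t,U)$ and a random variable $\hat H\ge0$ with the following properties.*

*(i) $P(H\ge\hat H\mid\hat H)\ge1-\eta$.*

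*(ii) Outside a negligible event, $Q\le\Lambda(\hat H)^2\hat H+C\eta L^2(\hat H+M)$.*

*(iii) The inequalities $U-1\le f^*\le f(\hat t)\le U$ fail with probability at most $e^{-\eta L/2}Ee^{-\Lambda(\hat H)}+o(\delta)$.*

*Proof* The algorithm has four stages. A subscript $k$ on $\mathcal F$, $m$, $v$ or $Z$ refers to the end of stage $k$. Stage 1 is the preliminary search.

*Stage 2: a reliable candidate.* Let $x$ be the first minimizer of the current mean on $A$, and evaluate $\lceil4LG^2/p\rceil$ times at $x$. End the stage if the updated mean satisfies $m(x)\le\min_Am+2\eta$. Otherwise repeat, for at most $\lceil G^5\rceil$ rounds in all. The cost is at most $CLG^7\le\eta L^2$.

A round changes $m(t)$ by $\beta(t)\zeta$, where $\zeta$ is a single conditionally standard normal variable and $\beta(t)^2\le v(t)\le G^2/L$ on $A$. The test is passed if the change is at most $\eta$ throughout $A$. So each round fails with conditional probability at most $2e^{-L/(2G^4)}$, and the failure of all rounds is negligible. Put $\mu=\min_Am_2$. Since the final $x$ has $v_2(x)\le1/(4LG^2)$, outside a negligible event

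$$f(x)\le\mu+3\eta.\tag{9}$$

Let $\hat g=m_2-\mu+1$, so that $\hat g\ge1$ on $A$. Let $\Omega$ be the event that there are at most $L^2$ blocks and $P(t^*\notin A\mid\mathcal F_2)\le\eta/2$. Its complement is negligible, by (A1), (A2) and Markov's inequality. Define

$$\hat H=1_\Omega\,(1+2\eta)^{-4}\int_A\hat g^{-4}\,dt.$$

On $\Omega$, (7) and a union bound over the nodes give $P(\sup_A|Z_2|>\eta\mid\mathcal F_2)\le\eta/2$. If $t^*\in A$ and $\sup_A|Z_2|\le\eta$, then $g\le\hat g+2\eta\le(1+2\eta)\hat g$ on $A$, so $H\ge\hat H$. This proves (i).

*Stage 3: the main allocation.* Write $\Lambda=\Lambda(\hat H)$. Cover each block $B$ at level

$$\lambda_B=\frac{\Lambda+16\eta L}{g_B^2},\qquad\text{where }g_B=\min\big(G,\max_B\hat g\big).$$

Since $\lambda_B\ge L/G^3$ and $|B|\ge w/2$, this costs at most $(1+\eta)\lambda_B^2|B|$. Also $|B|g_B^{-4}\le\int_B\hat g^{-4}+|B|G^{-4}$. Summing over the blocks and using (A2), we see that the cost of this stage satisfies the bound in (ii).

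*Stage 4: the exceptional blocks.* Call $B$ *cleared* if

$$\min_Bm_3\ge\mu-1+g_B-3\eta.$$

Suppose that on $B$ we have $|Z_2|\le\eta$ and $|Z_3|\le\eta$, and that $f$ oscillates by at most $\eta$. Then $\min_Bm_3\ge\max_Bm_2-3\eta$, so $B$ is cleared. By Lemma 5, outside a negligible event at most $3L^{1/3}$ blocks are uncleared.

Cover every uncleared block at level $LG^3$. Outside a negligible event this costs at most $CL^{1/3}L^2G^6w\le\eta L^2$, which completes the proof of (ii). By (7) and a union bound, $|Z_4|\le\eta$ on all uncleared blocks, again outside a negligible event.

Let $\mu'$ be the minimum of $m_4$ over the uncleared blocks, attained at $x'$, with $\mu'=\infty$ if there are none. Return $\hat t=x$ if $\mu\le\mu'$ and $\hat t=x'$ otherwise, together with $U=\min(\mu,\mu')+3\eta$.

We verify (iii), discarding negligible events. By (9) and the bound on $Z_4$, we have $f(\hat t)\le U$. By (A1), $t^*$ lies in some block $B$. If $B$ is uncleared, then $f^*\ge\mu'-\eta\ge U-1$.

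If $B$ is cleared and $f^*<U-1\le\mu-1+3\eta$, then $Z_3(t^*)<-(g_B-6\eta)$. By (7), some node of $B$ then has $Z_3<-(1-7\eta)g_B$. For a given node, the conditional probability of this given $\mathcal F_3$ is at most

$$\exp\big(-\lambda_B(1-7\eta)^2g_B^2\big)\le e^{-\Lambda-\eta L}.$$

There are at most $2L^4\le e^{\eta L/2}$ nodes, and (iii) follows. □

Property (i) implies that

$$E\phi(\hat H)\le(1-\eta)^{-1}E\phi(H)\quad\text{for every nondecreasing }\phi\ge0.\tag{10}$$

In particular, by (5), $\hat H+M\le C\tau$ outside a negligible event.

*Proof of Theorem 1* By Lemma 3, $H$ lies stochastically between $S$ and the positive variable obtained for $T=1$. So $H$ is uniformly integrable, and is bounded away from zero in probability and in mean.

Apply Proposition 1 with $I=[0,T]$ and $\Lambda=(1-\eta)L$. The exceptional probability tends to zero, and $EM\le C$. This gives (a), and also $EQ\ge(1-o(1))L^2EH$.

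Apply Proposition 2 with $\Lambda\equiv L$, stopping with an arbitrary output if the cost is about to exceed $L^4$. By (ii) this happens only on a negligible event. By (iii) we therefore have an $(\varepsilon,\delta)$-algorithm for both problems. Since $P(\hat H>H)\le\eta$, (ii) and (a) give (b). By (10),

$$EQ\le(1+C\eta)L^2EH+C\eta L^2+o(\delta)L^4,$$

which completes (c). The statements for $\varepsilon\to0$ follow from Lemma 3(a). □

*Proof of Theorem 2* Put

$$F(h)=P(H\ge h),\qquad\Lambda(h)=(L+\ln F(h))_+,\qquad\Psi=\sup_{h>0}h\Lambda(h)^2.$$

By (5), $\Lambda(h)>0$ implies $h\le C\tau$. Lemma 3(b), with $x=2$ and $T'=\tau$, gives $F(\tau/625)\ge e^{-L/2}$. Hence

$$c\,\tau L^2\le\Psi\le C\tau L^2.\tag{11}$$

We first show that the least fixed cost is asymptotic to $\Psi$.

For the upper bound, use this function $\Lambda$ in Proposition 2. The function $e^{-\Lambda}=\min(1,\delta/F)$ is nondecreasing, and $P(F(H)\le u)\le u$. So by (10),

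$$Ee^{-\Lambda(\hat H)}\le2\int_0^1\min(1,\delta/u)\,du=2\delta(1+L).$$

The failure probability in (iii) is therefore $o(\delta)$. Outside a negligible event, the cost is at most $\Psi+C\eta L^2\tau\le(1+C\eta)\Psi$. Truncating at this cost gives an $(\varepsilon,\delta)$-algorithm with a fixed budget.

For the lower bound, consider an $(\varepsilon,\delta)$-algorithm whose cost never exceeds the number $Q_0$. If $\Lambda(h)>\eta L$, apply Proposition 1 with $\Lambda=\Lambda(h)-\eta L$. Its exceptional probability is $C\sqrt L\,e^{-\eta L}F(h)\le F(h)/3$. Also $P(M>C\tau)\le e^{-2L}\le F(h)/3$. So with positive probability, (8) holds together with $H\ge h$ and $M\le C\tau$. Since $h\le C\tau$, we obtain

$$(1+C\eta)Q_0\ge h\Lambda(h)^2-C\eta L^2\tau.$$

This inequality is trivial if $\Lambda(h)\le\eta L$. Taking the supremum over $h$ and using (11) gives $Q_0\ge(1-C\eta)\Psi$.

Next we evaluate $\Psi$. For each $0<\theta<\pi^2/2$, Lemma 3(a) gives $\ln F(h)\le C_\theta-\theta h$. Therefore

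$$\Psi\le\sup_{h>0}h(L+C_\theta-\theta h)_+^2=\frac{4(L+C_\theta)^3}{27\theta}.$$

If $T/L\to\infty$, take $h=2L/(3\pi^2)$ in Lemma 3(c), with $r$ arbitrarily large. This gives $\Lambda(h)\ge(2/3-o(1))L$. Together the two bounds yield $\Psi\sim8L^3/(27\pi^2)$. If $T/L\to0$, then $\Psi\le TL^2$, and Lemma 3(b) with $T'=T$ and arbitrarily small $x$ gives $\Psi\sim TL^2$.

It remains to treat nonadaptive algorithms. Fix a small $\gamma>0$. By the arcsine law and the representation (12) below, there is an $x>0$, independent of $T$, such that with probability at least $1-\gamma$ the interval $[t^*-x,t^*+x]$ lies in $[0,T]$ and $g\le1+\gamma$ on it. Apply Proposition 1 with $\Lambda=(1-\eta)L$. For large $L$, with probability at least $1-2\gamma$, the point $t^*$ belongs to

$$D=\big\{s\in[0,T]:Q([s-x,s+x])\ge2x(1+\gamma)^{-5}L^2\big\}.$$

The set $D$ is not random. As in [4], we use that $t^*$ has density at least $2/(\pi T)$, which gives $|D|\ge(1-\pi\gamma)T$. Integrating $Q([s-x,s+x])$ over $s$ yields $Q\ge(1-\pi\gamma)(1+\gamma)^{-5}L^2T$. This is the lower bound on $n^{\rm non}$, and it shows that $n^{\rm non}/n^{\rm fix}\to\infty$ when $T/L\to\infty$.

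Finally, suppose $T=O(L)$, and cover $[0,T]$ at level $64L$. This is nonadaptive and costs at most $CL^2T=O(\Psi)$. By (2), $P(\sup|Z|>1/2)\le CTLe^{-4L}\le\delta$. Hence a minimizer of $m$ and the value $U=\min m+1/2$ solve the two problems. □

We turn to the lemmas. They use the following result of Bertoin [2]. On a suitable probability space there are a process $(Y(s))_{s\in\mathbb R}$, whose two halves are independent three-dimensional Bessel processes started at $0$, and random intervals $J_T\ni0$, increasing to $\mathbb R$, such that for each $T$

$$\big(f(t^*+s)-f^*\big)_{-t^*\le s\le T-t^*}\quad\text{has the law of}\quad(Y(s))_{s\in J_T}.\tag{12}$$

In [2] the two halves are obtained by juxtaposing the positive, respectively negative, excursions of a Wiener process and adding half its local time. That they are independent Bessel processes follows from the theorems of Pitman and Knight [17]. The intervals $J_T$ are not independent of $Y$, and we use only the inclusions.

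**Lemma 2** *For a three-dimensional Bessel process $Y$ on $[0,\infty)$ with any starting point, and any $r>0$, the probability that more than $k$ intervals of length $r^2$ are needed to cover $\{Y\le6r\}$ is at most $Ce^{-ck}$. Consequently $P(M>k)\le Ce^{-ck}$.*

*Proof* By scaling take $r=1$. Let $s_0$ be the first time that $Y\le6$, and $s_{i+1}$ the first such time from $s_i+1$ on. The intervals $[s_i,s_i+1]$ cover the set. From any starting point, $Y(1)\ge12$ with probability at least $c$, and the process then never returns to $6$ with probability at least $1/2$. So the number of finite $s_i$ has a geometric tail. By (12), $P(M(r)>k)\le Ce^{-ck}$ for all $r$. Now sum $P(M(r_j)>k(1+j))$ over $j$. □

**Lemma 3** *(a) The law of $H$ increases stochastically with $T$ and converges to that of $S$. Hence $EH\to2/3$ as $T\to\infty$, and $\sup_TEe^{\theta H}<\infty$ for $\theta<\pi^2/2$.*

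*(b) If $0<T'\le T$ and $x>0$, then $P\big(H\ge T'(1+2x)^{-4}\big)\ge\exp(-\pi^2T'/(8x^2))$.*

*(c) If $r,h\ge1$ and $T\ge2(1+r)^4h$, then $P(H\ge h)\ge\frac14\exp\big(-\frac{\pi^2}{2}(1+1/r)^2h\big)$.*

*Proof* (a) By (12), $H$ has the law of $\int_{J_T}(1+Y)^{-4}$, which increases to $\int_{\mathbb R}(1+Y)^{-4}$. We identify the limit by a time change, a standard method for such integrals [20]. On $[0,\infty)$ write $dY=dW+ds/Y$, and put $X=Y/(1+Y)$. Itô's formula gives

$$dX=(1+Y)^{-2}\,dW+X^{-1}(1+Y)^{-4}\,ds.$$

So in the clock $\int_0^s(1+Y)^{-4}$, the process $X$ is again a three-dimensional Bessel process. Since $X<1$ and $X\to1$, the total clock time has the law of $S_1$. Finally, $Ee^{\theta S_1}=\sqrt{2\theta}/\sin\sqrt{2\theta}$ for $0<\theta<\pi^2/2$.

(b) By (a) we may take $T'=T$. If $\sup|f|\le x$, then $H\ge T(1+2x)^{-4}$. The martingale $e^{\pi^2t/(8x^2)}\cos(\pi f(t)/(2x))$ shows that this event has at least the stated probability.

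(c) With probability $1/2$ we have $u=T-t^*\ge T/2$. Given $u$, the path after the minimum is a Brownian meander of length $u$ [9]. Its law has density $\sqrt{\pi u/2}/Y(u)$ with respect to the Bessel law [13].

Let $\nu$ be the time at which the clock in (a) reaches $h$, and let $\mathcal E$ be the event that this happens before $Y$ reaches $r$. On $\mathcal E$ we have $\nu\le(1+r)^4h\le u$. Moreover, by Jensen's inequality, the conditional expectation of $1/Y(u)$ given the path up to $\nu$ is at least $(r^2+3u)^{-1/2}\ge(4u)^{-1/2}$. So the meander probability of $\mathcal E$ is at least $\sqrt{\pi/8}\ge1/2$ times its Bessel probability.

By the time change and scaling, that Bessel probability is $P(S_1>(1+1/r)^2h)$. The martingale $e^{\pi^2t/2}\sin(\pi Y(t))/(\pi Y(t))$ gives $P(S_1>t)\ge e^{-\pi^2t/2}$, which completes the proof. □

**Lemma 4** *There is a preliminary search with the properties stated before Proposition 1.*

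*Proof* Let $J\ge0$ be the least integer with $T4^{-J}\le G^2$. For $0\le j\le J$, divide $[0,T]$ into $4^{J-j}$ equal closed intervals, called $j$-intervals. Their length is at most $r_j^2$, and exceeds $r_j^2/4$ if $J\ge1$.

Start with $A_{J+1}=[0,T]$. For $j=J,\dots,0$, cover each of the $k_j$ $j$-intervals in $A_{j+1}$ at level $\lambda_j=16(L+j)/r_j^2$. This is allowed, because $r_j^2\le4G^2T$ gives $\lambda_j\ge p$. Let $A_j$ be the union of those among these intervals that contain a point where

$$m\le\min_{A_{j+1}}m+3r_j.\tag{13}$$

Finally, divide the $0$-intervals in $A_0$ into equal blocks with lengths in $[w/2,w]$. Let $A$ be the union of the blocks that contain a point satisfying (13) with $j=0$. Then $A$ is nonempty and $v\le G^2/L$ on $A$.

Choose $C_0$ so that $P(M>C_0L)\le e^{-2L}$. Let $\mathcal E_j$ be the event that $k_j\le24(j+2)C_0L$ but $\sup_{A_{j+1}}|Z|>r_j$ after step $j$. Applying (2) with $h=1/(2\lambda_j)$ gives

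$$P(\mathcal E_j)\le C(j+2)L(L+j)e^{-4(L+j)}.$$

These probabilities sum to at most $e^{-2L}$.

Suppose that $M\le C_0L$ and no $\mathcal E_j$ occurs. We show by downward induction that $\{f\le f^*+r_{j+1}\}\subset A_{j+1}$ and $k_j\le24(j+2)M$. This is clear for $j=J$. If it holds for $j$, then $|Z|\le r_j$ on $A_{j+1}$, so $|\min_{A_{j+1}}m-f^*|\le r_j$. Hence (13) holds wherever $f\le f^*+r_j$, and on $A_{j+1}$ it implies $f\le f^*+5r_j$. It follows that $A_j$ contains $\{f\le f^*+r_j\}$ and consists of at most $6M(r_j)\le6(j+1)M$ $j$-intervals. This completes the induction.

The case $j=0$ gives (A1) and $|A|\le6MG^2$. The number of blocks is at most $2|A|/w\le L^2$. The cost is at most

$$\sum_jk_j(2\lambda_j^2r_j^2+6\lambda_j)\le CM\sum_j\frac{(j+2)(L+j)^2}{4^jG^2}\le\frac{CML^2}{G^2}.\qquad\square$$

**Lemma 5** *Fix a stopping time at or after the end of the preliminary search. Outside a negligible event, there are at most $L^{1/3}$ blocks on which $\sup|Z|>\eta$, and at most $L^{1/3}$ blocks on which $f$ oscillates by more than $\eta$.*

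*Proof* For the first claim, condition on the data, and suppose there are at most $L^2$ blocks. Let $k=\lceil G^5\rceil$. Suppose that (7) holds and that $\sup|Z|>\eta$ on at least $2k$ blocks. Taking every second one of these, we find nodes $s_1<\dots<s_k$ with $|Z(s_i)|>\eta/2$ and with a whole block between consecutive nodes.

For any nodes separated in this way, Lemma 1(a) gives

$$\rho(s_i,s_j)\le\exp\Big(-|i-j|\frac{wL}{4G^2}\Big)\le2^{-|i-j|}.$$

So every signed sum $\sum\pm Z(s_i)$ has variance at most $3kG^2/L$. It exceeds $k\eta/2$ with probability at most $\exp(-kL/(24G^4))$. There are at most $(4L^4)^k$ choices of nodes and signs, so the union has probability at most $e^{-2L}$. Since $2k\le L^{1/3}$, the first claim follows.

For the second, consider a three-dimensional Bessel process $Y$. Call $(s,s')$ a *steep pair* if

$$s\le s'\le s+w,\qquad Y(s)\le6G,\qquad|Y(s')-Y(s)|\ge\eta/2.$$

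Let $s_0$ be the first time that $Y\le6G$, and $s_{i+1}$ the first such time from $s_i+w$ on. By Lemma 2, the expected number of finite $s_i$ is at most $CG^2/w$. A steep pair forces $Y$ to move at least $\eta/4$ from $Y(s_i)$ during some interval $[s_i,s_i+2w]$. Since $Y$ is the norm of a three-dimensional Wiener process, the probability that a steep pair exists is at most

$$CG^2w^{-1}e^{-c\eta^2/w}\le\exp(-L^{0.7}),$$

whatever the starting point. By the strong Markov property, the probability of $k$ steep pairs in nonoverlapping intervals is at most $\exp(-kL^{0.7})$. This is $o(\delta)$ for $k=\lfloor L^{1/3}/3\rfloor$.

Now assume (A1), and consider a block that does not contain $t^*$ and on which $f$ oscillates by more than $\eta$. It contains a point where $f-f^*\le5G$, and by continuity a second point whose value differs from the first by exactly $\eta/2$. These form a steep pair for the corresponding half of the path in (12). At most two blocks contain $t^*$. So outside a negligible event there are at most $2k+2\le L^{1/3}$ blocks with oscillation greater than $\eta$. □

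## 5 Kushner's algorithm

We return to the original scale and fix $\varepsilon>0$. Thus $p=\sigma^{-2}$ and $g=f-f^*+\varepsilon$. A subscript $n$ now refers to the first $n$ evaluations. Put $m_n^*=\min m_n$ and $g_n=m_n-m_n^*+\varepsilon$.

*Kushner's rule* [15], with constant margin $\varepsilon$, takes $t_{n+1}$ to be the first maximizer over $[0,1]$ of

$$P(f(t)<m_n^*-\varepsilon\mid\mathcal F_n),$$

or equivalently of $v_n(t)/g_n(t)^2$. For any sampling rule, let

$$q_n=\min_UP\big(f^*\notin[U-\varepsilon,U]\mid\mathcal F_n\big),\qquad N_\delta=\min\{n:q_n\le\delta\}.$$

If $N_\delta$ is almost surely finite, then stopping at that time and returning a minimizing $U$ is an $(\varepsilon,\delta)$-algorithm for the value problem.

**Theorem 3** *Fix $\varepsilon,\sigma>0$. The following hold almost surely.*

*(a) For any given sampling rule,*

$$\limsup_{n\to\infty}\frac{\ln(1/q_n)}{\sqrt n}\le\frac1{\sigma\sqrt{H_\varepsilon}}.$$

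*If the ratio converges to this bound, then the empirical distribution of $t_1,\dots,t_n$ converges weakly to the law with density $g^{-4}/H_\varepsilon$.*

*(b) For Kushner's rule the ratio does converge to the bound. Consequently $N_\delta\sim\sigma^2L^2H_\varepsilon$ as $\delta\to0$.*

The proof of (b) follows a potential whose increase at each step is nearly the largest possible, and whose total size is limited by (4). The device is in the spirit of Wynn's analysis of sequential designs [24].

*Proof* By martingale convergence in $C[0,1]$, $m_n$ converges uniformly to $m_\infty=E(f\mid\mathcal F_\infty)$. By dominated convergence for conditional expectations, $d_n=E(\|f-m_n\|_\infty\mid\mathcal F_n)$ converges to $E(\|f-m_\infty\|_\infty\mid\mathcal F_\infty)$. In particular, the sequences $\|g_n\|_\infty$ and $d_n$ are bounded.

Let $\bar v_n=\max_{[0,1]}v_n$, which is nonincreasing. On the event $\bar v_n\to0$, each $f(t)$ has variance zero given $\mathcal F_\infty$, so $m_\infty=f$. Thus

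$$\bar v_n\to0\quad\text{implies}\quad\|g_n-g\|_\infty\to0\ \text{ and }\ d_n\to0.\tag{14}$$

(a) Let $U_n$ attain the minimum defining $q_n$, and write $q_n=\bar\Phi(z_n)$. It suffices to consider subsequences along which $z_n\to\infty$. When $q_n<1/2$, Markov's inequality gives $U_n\ge m_n^*-2d_n$. As in Proposition 1,

$$z_n\sqrt{v_n}\le m_n-U_n+\varepsilon\le g_n+2d_n.$$

Hence $\bar v_n\to0$, and by (14), $1/v_n\ge(1-o(1))z_n^2/g^2$ uniformly. Apply (4) with $K=z_n^2/\varepsilon^2$, and use $z_n^2\sim2\ln(1/q_n)$. For every closed interval $I$ we get

$$n(I)\ge(1-o(1))\,\sigma^2\ln^2(1/q_n)\int_Ig^{-4}\,dt.$$

Taking $I=[0,1]$ proves the bound. If the ratio converges to the bound, then $\liminf n(I)/n\ge\int_Ig^{-4}/H_\varepsilon$ for every $I$, which implies weak convergence.

(b) Since $\varepsilon\le g_n\le\sup_k\|g_k\|_\infty<\infty$, the ratio $v_n(t_{n+1})/\bar v_n$ is bounded away from zero. If an interval of length $h$ contains $k$ earlier points, then averaging their observations shows that $v_n\le h+\sigma^2/k$ on it. Partitioning $[0,1]$ into short intervals gives $v_n(t_{n+1})\to0$. So $\bar v_n\to0$, and (14) applies.

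Let $u_n=\max_{[0,1]}v_n/g^2$ and $\kappa=\sigma\sqrt{H_\varepsilon}$. The sequence $u_n$ decreases to zero, and by (14),

$$v_n(t_{n+1})/g(t_{n+1})^2\sim u_n.$$

We claim that

$$u_n\sim\frac{\kappa}{2\sqrt n}.\tag{15}$$

Taking $K=1/(u_n\varepsilon^2)$ in (4) gives $H_\varepsilon/u_n^2\le4n/\sigma^2+8/(u_n\varepsilon^2)$. This proves the lower bound in (15).

For the upper bound, regard $v_n$ as a function on $[0,\infty)$, as in Sect. 3, so that $v_n(t)=v_n(1)+t-1$ for $t>1$. Extend $g$ by the constant $g(1)$, and define

$$V_n=\int_0^\infty\frac1{g(t)^2}\Big(\frac1{v_n(t)}-\frac1t\Big)\,dt.$$

Put $x=t_{n+1}$ and $\theta=v_n(x)/(\sigma^2+v_n(x))$. Then $v_{n+1}(t)=v_n(t)(1-\theta\rho_n(t,x)^2)$. Substitute $s=\int_x^tdu/v_n(u)$, which maps $(0,\infty)$ onto $\mathbb R$ because $v_n(u)\le u$. By Lemma 1(a),

$$V_{n+1}-V_n=\int_{\mathbb R}\frac1{g(t(s))^2}\,\frac{\theta e^{-|s|}}{1-\theta e^{-|s|}}\,ds.$$

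For fixed $s$ we have $|\min(t(s),1)-x|\le|s|\bar v_n\to0$. Uniform continuity of $g$ and dominated convergence therefore give

$$V_{n+1}-V_n\sim\frac{2\theta}{g(x)^2}\sim\frac{2u_n}{\sigma^2}.$$

On the other hand, by the Cauchy–Schwarz inequality and (4), the part of $V_n$ over $[0,1]$ is at most $2\sqrt{nH_\varepsilon}/\sigma$. The part over $[1,\infty)$ is $g(1)^{-2}\ln(1/v_n(1))\le\varepsilon^{-2}\ln(1+n/\sigma^2)$. Hence

$$\sum_{k<n}u_k\le(1+o(1))\,\kappa\sqrt n.$$

For $0<\beta<1$, the lower bound in (15) gives $\sum_{k<\beta n}u_k\ge(1-o(1))\kappa\sqrt{\beta n}$. Subtracting, and using that $u_k$ is nonincreasing, we obtain

$$\limsup_{n\to\infty}\sqrt n\,u_n\le\kappa\,\frac{1-\sqrt\beta}{1-\beta}.$$

Letting $\beta\to1$ proves (15).

Now fix $0<\gamma<\varepsilon/3$ and take $U=m_n^*+\gamma$. For large $n$, the function $g_n$ oscillates by at most $\gamma$ on each interval $[i/n,(i+1)/n]$. If $f^*<U-\varepsilon$, then either $Z_n$ moves by more than $\gamma$ from its initial value on one of these intervals, or $Z_n(i/n)<-(g_n(i/n)-3\gamma)$ for some $i$. By (1), (14) and (15),

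$$P(f^*<m_n^*+\gamma-\varepsilon\mid\mathcal F_n)\le2ne^{-\gamma^2n/2}+n\exp\Big(-(1-o(1))\Big(1-\frac{3\gamma}{\varepsilon}\Big)^2\frac{\sqrt n}{\kappa}\Big).\tag{16}$$

For the other tail, uniform convergence of $m_n$ provides an $h>0$ such that, for all large $n$, $m_n\le m_n^*+\gamma/2$ on some interval $I_n$ of length $h$. If $f^*>U$, the average of $Z_n$ over $I_n$ exceeds $\gamma/2$. By Lemma 1(a), this average has conditional variance at most

$$\frac1{h^2}\int_{I_n}\int_{I_n}\bar v_n\,e^{-|s-t|/(2\bar v_n)}\,ds\,dt\le\frac{4\bar v_n^2}{h}=O(1/n).$$

So $P(f^*>U\mid\mathcal F_n)$ decays exponentially in $n$. Combining this with (16) and letting $\gamma\to0$ gives $\liminf\ln(1/q_n)/\sqrt n\ge1/\kappa$. With (a), this proves that the limit is $1/\kappa$. Since $q_n>0$ for every $n$, it follows that $N_\delta\sim\kappa^2L^2$. □

The same sampling rule solves the point problem after a short check. Put $\gamma=L^{-1/5}$, and stop at the first $n$ for which

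$$P(f^*<m_n^*+2\gamma-\varepsilon\mid\mathcal F_n)\le\delta/3.$$

By (16), this takes at most $(1+o(1))\sigma^2L^2H_\varepsilon$ evaluations, almost surely. Evaluate $\lceil L^{3/2}\rceil$ more times at a minimizer $x$ of $m_n$. Return $x$ if the average is at most $m_n^*+\gamma$, and otherwise run any $(\varepsilon,\delta/3)$-algorithm afresh.

For small $\delta$, the average is within $\gamma/2$ of $f(x)$ with probability at least $1-\delta/3$, so the total failure probability is at most $\delta$. The stopping condition forces $v_n(x)=O(1/L)=o(\gamma^2)$, so $x$ is accepted with probability tending to one. Together with Theorem 1(a), this shows that for fixed $\varepsilon\le1$ the total number of evaluations again satisfies $N/(\sigma^2L^2H_\varepsilon)\to1$ in probability.

## References

1. Anderson, T.W.: The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Am. Math. Soc. **6**, 170–176 (1955)
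2. Bertoin, J.: Splitting at the infimum and excursions in half-lines for random walks and Lévy processes. Stoch. Process. Appl. **47**, 17–35 (1993)
3. Cai, X., Scarlett, J.: On lower bounds for standard and robust Gaussian process bandit optimization. In: International Conference on Machine Learning (2021)
4. Calvin, J.M.: A lower bound on convergence rates of nonadaptive algorithms for univariate optimization with noise. J. Glob. Optim. **48**, 17–27 (2010)
5. Calvin, J.M., Hefter, M., Herzwurm, A.: Adaptive approximation of the minimum of Brownian motion. J. Complex. **39**, 17–37 (2017)
6. Calvin, J.M., Žilinskas, A.: On the choice of statistical model for one-dimensional P-algorithms. Control Cybern. **29**(2) (2000)
7. Calvin, J.M., Žilinskas, A.: One-dimensional global optimization for observations with noise. Comput. Math. Appl. **50**, 157–169 (2005)
8. Chernoff, H.: Sequential design of experiments. Ann. Math. Stat. **30**, 755–770 (1959)
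9. Denisov, I.V.: A random walk and a Wiener process near a maximum. Theory Probab. Appl. **28**, 821–824 (1984)
10. Fraser, D.C., Potter, J.E.: The optimum linear smoother as a combination of two optimum linear filters. IEEE Trans. Autom. Control **14**, 387–390 (1969)
11. Garivier, A., Kaufmann, E.: Optimal best arm identification with fixed confidence. In: Conference on Learning Theory (2016)
12. Grill, J.-B., Valko, M., Munos, R.: Optimistic optimization of a Brownian. In: Advances in Neural Information Processing Systems 31 (2018)
13. Imhof, J.-P.: Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications. J. Appl. Probab. **21**, 500–510 (1984)
14. Kushner, H.J.: A versatile stochastic model of a function of unknown and time-varying form. J. Math. Anal. Appl. **5**, 150–167 (1962)
15. Kushner, H.J.: A new method of locating the maximum point of an arbitrary multipeak curve in the presence of noise. J. Basic Eng. **86**, 97–106 (1964)
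16. Plaskota, L.: Noisy Information and Computational Complexity. Cambridge University Press, Cambridge (1996)
17. Revuz, D., Yor, M.: Continuous Martingales and Brownian Motion. Springer, Berlin (1991)
18. Ritter, K.: Approximation and optimization on the Wiener space. J. Complex. **6**, 337–364 (1990)
19. Russo, D.: Simple Bayesian algorithms for best-arm identification. Oper. Res. **68**, 1625–1647 (2020)
20. Salminen, P., Yor, M.: Perpetual integral functionals as hitting and occupation times. Electron. J. Probab. **10**, 371–419 (2005)
21. Wang, H., Wang, J., Wei, Q.: Regret-based $(\epsilon,\delta)$-optimal stopping criteria for Bayesian optimization. arXiv:2605.22561 (2026)
22. Wang, Z., Tan, V.Y.F., Scarlett, J.: Tight regret bounds for noisy optimization of a Brownian motion. IEEE Trans. Signal Process. **70**, 1072–1087 (2022)
23. Wilson, J.T.: Stopping Bayesian optimization with probabilistic regret bounds. In: Advances in Neural Information Processing Systems 37 (2024)
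24. Wynn, H.P.: The sequential generation of D-optimum experimental designs. Ann. Math. Stat. **41**, 1655–1664 (1970)
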